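# Rational Approximation Determines When Generalized Linear Models Need Public Data in Non-interactive Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model $\mathbb E[y\mid x]=f(\langle w^*,x\rangle)$, with a known link $f$ and an arbitrary distribution of bounded covariates, under Non-interactive Local Differential Privacy (NLDP). Wang et al. (2023) obtained polynomial sample complexity for such models by giving the server public unlabeled data. We determine when this help is needed.

For every increasing bi-Lipschitz link, the sample complexity without public data is polynomially equivalent to the smallest coefficient size of a *rational* approximation of $f$ whose denominator is at least one. For piecewise analytic links this gives a dichotomy. Prediction error $\alpha$ costs polynomially many samples if the link is analytic, and $\exp(\Theta(\log^3(1/\alpha)))$ samples otherwise, as for leaky ReLU. Flat pieces cost more: noisy ReLU regression takes $\exp(\Theta(\alpha^{-1/2}))$ samples.

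At the other end, every canonical Generalized Linear Model (GLM) with a bounded response has a $\sqrt n$-consistent estimator that uses one bit per user and no public data. Finally, polynomially many public points make every monotone Lipschitz link tractable, and for leaky ReLU $\alpha^{-2+o(1)}$ of them are necessary.

## 1. Introduction

Many regression models let the response depend on the features through one linear score. We consider the following formulation.

**GLMs and non-linear regressions:** A record $(x,y)\in\mathbb R^p\times[-1,1]$ satisfies
$$\mathbb E[y\mid x]=f(\langle w^*,x\rangle),\qquad \|x\|_2\le1,\quad \|w^*\|_2\le 1. \tag{1}$$
The link $f$ is known, while $w^*$ and the distribution of $x$ are not. Other norm bounds can be absorbed into $f$. In a canonical GLM, $f$ is a rescaling of $\Phi'$, where $\Phi$ is the cumulant generating function of an exponential family.

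When the records are sensitive and the server is untrusted, each user can randomize her record before releasing it. This is local differential privacy (Kasiviswanathan et al., 2011). Protocols with a single round are the easiest to deploy, but they prevent the server from asking for gradients at points of its choice. The general one-round methods replace the gradient by a polynomial. Their sample bounds are quasi-polynomial for very smooth losses (Zheng et al., 2017) and exponential for Lipschitz losses (Wang et al., 2020).

Wang et al. (2023) reached polynomial bounds by adding public unlabeled data and using Stein's lemma. Their covariates are Gaussian or structured sub-Gaussian. In the second case their error bound has a term of order $p^{-1/2}$ that does not decrease with the sample size, and they ask for a consistent estimator. Their work also leaves a more basic question.

**For which links is public data necessary, and how many private samples does it take to do without it?**

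The answer is governed by rational approximation. If $f=A/B$, then (1) implies $\mathbb E[yB(s)-A(s)\mid x]=0$ at the true score $s$. The server can therefore clear a denominator before estimating anything. We show that, up to polynomials, no protocol can do better than this.

| Method | Link or loss | Private samples | Public data? | Error measure |
|---|---|---|---|---|
| Zheng et al. (2017) | very smooth | $p\,\alpha^{-O(\log\log(1/\alpha))}$ | No | excess risk |
| Wang et al. (2020) | Lipschitz convex | $p\,e^{\tilde O(\alpha^{-3})}$ | No | excess risk |
| Wang et al. (2023) | smooth, sub-Gaussian $x$ | polynomial if $\alpha\gtrsim p^{-1/2}$ | Yes | parameter |
| Theorem 6 | canonical GLM | $O(p\alpha^{-2}\lambda_{\min}^{-2})$ | No | parameter |
| **Theorem 8** | **any bi-Lipschitz link** | **characterized by $\Lambda_f$** | No | prediction |
| Theorem 9 | bi-Lipschitz, piecewise analytic, not analytic | $e^{\Theta(\log^3(1/\alpha))}$ | No | prediction |
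| Theorem 10 | ReLU | $e^{\Theta(\alpha^{-1/2})}$ | No | prediction |
| Theorem 11 | monotone Lipschitz | $O(p\alpha^{-4})$ | Yes | prediction |

*Table 1: Sample complexities for constant $\epsilon$ and a fixed link. The first two rows do not assume (1). In the $\Theta$ bounds, $p$ is a sufficiently large power of $1/\alpha$.*

Our contributions are as follows.

1. Our main result (Theorem 8) bounds the sample complexity of every bi-Lipschitz link from above and below by a univariate quantity $\Lambda_f$, the cost of approximating $f$ by rational functions. Polynomial sample complexity without public data is possible if and only if $\Lambda_f$ is polynomially bounded.
2. We evaluate this cost for all piecewise analytic links (Theorem 9). A single breakpoint raises it from polynomial to $\exp(\Theta(\log^3(1/\alpha)))$, however many derivatives agree there. A semidefinite program attains this bound in running time as well. We also determine the complexity of ReLU (Theorem 10).
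3. For canonical GLMs we give a linear-time, $\sqrt n$-consistent estimator without public data (Theorem 6). It answers the consistency question of Wang et al. (2023) for GLMs (Corollary 7).
4. We show that a small public sample does not remove the superpolynomial cost (Theorem 11).

## 2. Related Work

Smith et al. (2017) began the study of convex optimization in NLDP. Zheng et al. (2017) and Wang et al. (2020) treated linear models by polynomial approximation. Dufraiche et al. (2026) constructed exactly unbiased gradients for a class of very regular losses, which includes the exponential loss. Dagan and Feldman (2020) used moment matching to prove a lower bound of $\exp(\Omega(\alpha^{-0.19}))$ for a specially constructed convex loss in high dimension. These results concern the minimization of a prescribed loss over arbitrary labeled distributions. They do not determine the complexity of (1), where any valid estimating equation may be used.

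Edmonds et al. (2020, 2022) characterized query release and agnostic learning in NLDP by factorization norms of large matrices. Our Lemma 13 follows their bound on the divergence between transcripts. Hiding a univariate construction along a random direction of the sphere is an idea used for kernel lower bounds by Daniely et al. (2014).

Daniely and Feldman (2019) observed that unlabeled data can replace interaction when the labels enter a convex objective only through $\mathbb E[yx]$. The upper bound in Theorem 11 is their observation applied to (1). Su et al. (2022) study halfspaces with public unlabeled data.

Reweighting the logistic score so that it can be corrected for noisy covariates is known in measurement-error statistics (Huang and Wang, 2001). Our randomizer combines the hemisphere mechanism (Duchi et al., 2018) with random tensor features (Kar and Karnick, 2012). The analysis of Algorithm 2 is that of GLM-tron (Kakade et al., 2011), and Algorithm 3 is a min-max median-of-means procedure in the style of Lecué and Lerasle (2020).

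Newman (1964) showed that approximating $|s|$ to error $\eta$ takes rational degree $\Theta(\log^2(1/\eta))$, and Gonchar (1967) treated piecewise analytic functions. We use Newman's product construction. Privacy depends on the size of the coefficients rather than the degree, and our matching lower bound needs a weighted form of his integral inequality.

## 3. Preliminaries

**Definition 1 (Local Differential Privacy).** A randomizer $\mathcal R$ is $(\epsilon,\delta)$-LDP if $\Pr[\mathcal R(\xi)\in E]\le e^\epsilon\Pr[\mathcal R(\xi')\in E]+\delta$ for all records $\xi,\xi'$ and all events $E$.

**Our Model:** There are $n$ users with i.i.d. records satisfying (1). The server has $m\ge0$ further independent copies of $x$. Using these and public coins, it assigns an $(\epsilon,\delta)$-LDP randomizer to each user. It receives one message from each and outputs a predictor $h$, whose error is
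$$\mathrm{err}(h)=\Big(\mathbb E_x\big(h(x)-f(\langle w^*,x\rangle)\big)^2\Big)^{1/2}.$$
We identify a vector $w$ with the predictor $f(\langle w,\cdot\rangle)$. Throughout, $0<\epsilon\le1$. Our algorithms have $\delta=0$ and output a vector in the unit ball. Our lower bounds allow any predictor and any $\delta\le 1/(100n)$.

**Assumption 1.** The link $f:[-1,1]\to[-1,1]$ is nondecreasing and $L$-Lipschitz.

We call $f$ *bi-Lipschitz* if also $f(t)-f(s)\ge\lambda(t-s)$ for some $\lambda>0$ and all $s\le t$. Necessarily $\lambda\le\min\{1,L\}$.

**Definition 2.** A protocol is *$\alpha$-accurate* if $\mathrm{err}(h)\le\alpha$ with probability at least $2/3$ under every distribution satisfying (1). We write $n_f(\alpha,p,\epsilon)$ for the least $n$ that admits such a protocol with $m=0$.

For a power series $A(s)=\sum_j a_js^j$, let $|A|_r=\sum_j|a_j|r^j$. This norm is submultiplicative.

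**Definition 3 (Rational approximation cost).**
$$\Lambda_f(\eta)=\inf\Big\{|A|_1+|B|_1:\ A,B\text{ real polynomials with } B\ge1\text{ and }|f-A/B|\le\eta\text{ on }[-1,1]\Big\}.$$

Our algorithms see the private data only through estimates of the tensors $M_{l,j}=\mathbb E[y^lx^{\otimes j}]$, for $l\in\{0,1\}$ and $j\ge1$. Tensors carry the entrywise inner product and its norm.

> **Algorithm 1: One-bit moment report**
>
> **Input:** a record $(x,y)$, a distribution $q$ on pairs $(l,j)$, and a mode.
> 1. Public coins give $(l,j)\sim q$ and a tensor $G$ of order $j$. In *dense* mode, $G$ has i.i.d. $\mathcal N(0,1)$ entries and $c_j=(\pi/2)^{1/2}$. In *rank-one* mode, $G$ is a product of $j$ independent $\mathcal N(0,I_p)$ vectors and $c_j=(\pi/2)^{j/2}$.
> 2. The user releases $\sigma\in\{\pm1\}$ with mean $\tanh(\epsilon/2)\,y^l\|x\|_2^j\,\mathrm{sign}\langle G,x^{\otimes j}\rangle$.
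> 3. The server sets $\hat M_{l,j}=c_j\sigma G/(q_{l,j}\tanh(\epsilon/2))$ and sets all other $\hat M_{l',j'}$ to zero.

**Lemma 4.** Algorithm 1 is $\epsilon$-LDP. Let $W_{l,j}$ be fixed tensors with $v=\sum c_j^2\|W_{l,j}\|^2/q_{l,j}<\infty$. Then $\sum\langle\hat M_{l,j},W_{l,j}\rangle$ has mean $\sum\langle M_{l,j},W_{l,j}\rangle$ and second moment at most $9v/\epsilon^2$.

## 4. Privately Estimating Generalized Linear Models

Let $A=\sum a_js^j$ and $B=\sum b_js^j$. We look for a zero of
$$V(w)=\mathbb E\big[\big(A(\langle w,x\rangle)-yB(\langle w,x\rangle)\big)x\big].$$
If $A=Bf$ and $B>0$, this is the usual score equation with a positive weight on each record. The weight keeps $w^*$ as a solution and can cancel the complex poles of $f$.

> **Algorithm 2: NLDP estimation with a cleared denominator**
>
> **Input:** series $A,B$ and step sizes $h_i$.
> 1. Every user runs Algorithm 1 in rank-one mode with $q_{l,j}=2^{-j-1}$.
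> 2. The server sets $w_1=0$. For $i=1,\dots,n$, it uses the report of user $i$ to form
> $$\hat V_i=\sum_{j\ge0}\big(a_j\hat M_{0,j+1}-b_j\hat M_{1,j+1}\big)[w_i,\dots,w_i,\cdot\,],$$
> and lets $w_{i+1}$ be the projection of $w_i-h_i\hat V_i$ onto the unit ball.

At most one term of the sum is nonzero, so the expected work is $O(p)$ per user. The users do not need to know the link.

**Theorem 5.** Let $N=|A|_2+|B|_2<\infty$ and $\Gamma=8N\sqrt p/\epsilon$. Suppose that for all $s,t\in[-1,1]$,
$$\big(A(s)-B(s)f(t)\big)(s-t)\ \ge\ \tfrac12\big(f(s)-f(t)\big)(s-t)-\zeta. \tag{2}$$

1. With $h_i=1/(\Gamma\sqrt n)$, a uniformly random iterate $\hat w\in\{w_1,\dots,w_n\}$ satisfies $\mathbb E\,\mathrm{err}(\hat w)^2\le2L(\zeta+\Gamma/\sqrt n)$.
2. Suppose $\zeta=0$, $f$ is bi-Lipschitz and $\mathbb E[xx^T]\succeq\lambda_{\min}I\succ0$. With $h_i=2/(\lambda\lambda_{\min}i)$, we have $\mathbb E\|w_{n+1}-w^*\|_2^2\le4\Gamma^2/(\lambda^2\lambda_{\min}^2n)$.

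For an exponential family with a bounded response, $e^{\Phi}$ is an entire function. Hence $\Phi'=(e^\Phi)'/e^\Phi$ has a denominator that can be cleared exactly.

**Theorem 6.** Let $\Phi$ be the cumulant generating function of a non-degenerate exponential family on $[0,1]$. Suppose $y\in[0,1]$, $\mathbb E[y\mid x]=\Phi'(\langle w^*,x\rangle)$, $\|x\|_2\le r_x$, $\|w^*\|_2\le r_w$ and $\mathbb E[xx^T]\succeq\lambda_{\min}I\succ 0$. Put $R=r_xr_w$ and $\lambda_\Phi=\min_{|z|\le R}\Phi''(z)$. After rescaling, Algorithm 2 returns $\hat w$ with
$$\mathbb E\|\hat w-w^*\|_2^2\le\frac{1024\,e^{6R}}{\lambda_\Phi^2}\cdot\frac{p\,r_x^2}{\lambda_{\min}^2\,\epsilon^2n}.$$

**Corollary 7.** In the same GLM, replace the Euclidean bounds by those of Wang et al. (2023). That is, let $x$ be centered with covariance $\Sigma$ of condition number $\rho_2$, and let $\|\Sigma^{-1/2}x\|_{\psi_2}\le\kappa$, $\|x\|_1\le r$ and $\|w^*\|_\infty\le b$. Then an $\epsilon$-NLDP protocol without public data achieves
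$$\mathbb E\|\hat w-w^*\|_2^2\le \frac{C}{\lambda_{\min}(\Sigma)^2\,\epsilon^2n},$$
where $C$ depends only on $\Phi,\kappa,r,\rho_2,b$.

There is no bias term, and no diagonal dominance or conditional moment assumption. The price is a constant that is exponential in $R$. Theorem 11 shows that, for prediction without public data, superpolynomial dependence on $R$ is unavoidable even in logistic regression.

## 5. Privately Estimating Non-linear Regressions

### 5.1 Bi-Lipschitz Case

The following is our main result.

**Theorem 8.** Let $f$ be bi-Lipschitz. There are $c,C>0$, depending only on $L$ and $\lambda$, such that for $\alpha\le c$ and $p\ge C\alpha^{-4}$,
$$\frac{c\,\Lambda_f(C\alpha)^2}{\epsilon^2\alpha^2}\ \le\ n_f(\alpha,p,\epsilon)\ \le\ \frac{C\,p\,\Lambda_f(c\alpha^2)^5}{\epsilon^2\alpha^7}.$$
The upper bound holds for every $p$. In particular, $n_f$ is bounded by a polynomial in $p,1/\alpha,1/\epsilon$ if and only if $\Lambda_f(\eta)$ is bounded by a polynomial in $1/\eta$.

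For the lower bound we consider two models that differ in a small intercept, and we let their covariate distributions differ too. Either these distributions can be chosen so that all low-order joint moments nearly agree, or a hyperplane separates the two sets of moments. In the first case no protocol can tell the models apart. In the second case the coefficients of the hyperplane are the numerator and denominator of an approximation to $f$.

Algorithm 2 is not enough for the upper bound. Clearing the denominator multiplies the approximation error by $B$, which may be superpolynomially large. Records on which a candidate is almost correct can then outweigh those on which it is wrong. We therefore compare candidates in pairs and weight each record by a high power of their disagreement. With $s=\langle w,x\rangle$ and $\Delta=\langle w'-w,x\rangle$, define
$$T(w,w')=\mathbb E\Big[\big(yB(s)-A(s)\big)\Delta^{2k-1}-\tfrac\lambda2B(s)\Delta^{2k}\Big]. \tag{3}$$
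When one candidate is correct, the expected contribution of a point $x$ can have the wrong sign only if $|\Delta|$ is tiny. There the power of $\Delta$ offsets the size of $B$.

> **Algorithm 3: NLDP estimation for a bi-Lipschitz link**
>
> 1. Set $a=\alpha/(4L)$ and $\eta=\lambda a^2/8$. Take $A,B$ as in Definition 3 with $N=|A|_1+|B|_1\le2\Lambda_f(\eta)$. Let $k\ge1$ be the least integer with $a^{-2k}\ge N$.
> 2. Write $T=\sum\langle M_{l,j},W_{l,j}(w,w')\rangle$. Every user runs Algorithm 1 in dense mode, with $q_{l,j}$ proportional to the maximum of $\|W_{l,j}(w,w')\|$ over $w,w'$ in the unit ball.
> 3. For all $w,w'$ in an $(\eta/L)$-net $\mathcal W$ of the unit ball, the server computes a median-of-means estimate $\hat T(w,w')$.
> 4. Return $\hat w\in\arg\min_{w\in\mathcal W}\max_{w'\in\mathcal W}\hat T(w,w')$.

### 5.2 Piecewise Analytic Case

Call $f$ *piecewise analytic* if there are $-1=t_0<\dots<t_\nu=1$ such that, on each $[t_{i-1},t_i]$, $f$ agrees with a function holomorphic near that closed interval. Call it *analytic* if one can take $\nu=1$.

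**Theorem 9.** Let $f$ be bi-Lipschitz and piecewise analytic. The following hold for small $\alpha$ and $\eta$, with constants depending on $f$.

1. If $f$ is analytic, then $\Lambda_f(\eta)\le\eta^{-O(1)}$, and Algorithm 2 is $\alpha$-accurate with $n=p\,\epsilon^{-2}\alpha^{-O(1)}$.
2. Otherwise $\log\Lambda_f(\eta)=\Theta(\log^3(1/\eta))$. Consequently, for $p\ge C\alpha^{-4}$,
$$\epsilon^{-2}e^{c\log^3(1/\alpha)}\le n_f(\alpha,p,\epsilon)\le p\,\epsilon^{-2}e^{C\log^3(1/\alpha)}.$$
3. In the second case there is also an $\alpha$-accurate protocol whose sample size and running time are $\epsilon^{-2}(p/\alpha)^{O(\log^2(1/\alpha))}$. For $p=\alpha^{-O(1)}$ this is $\epsilon^{-2}e^{O(\log^3(1/\alpha))}$.

The exponent three comes from the breakpoint. There are about $\log(1/\eta)$ length scales around it. A good approximant needs about $\log(1/\eta)$ zeros and poles at each scale, and each of these typically multiplies the coefficient size by a power of $1/\eta$.

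### 5.3 ReLU Case

Leaky ReLU, $\max\{s,\lambda s\}$ with $0<\lambda<1$, falls under Theorem 9. ReLU has the same rational approximation cost up to constants in the exponent, but it is much harder to learn. So the lower bound on the slope cannot be dropped from Theorem 8.

**Theorem 10.** Let $f(s)=\max\{s,0\}$. There are absolute constants $c,C>0$ such that for $\alpha\le c$ and $p\ge C\alpha^{-3}$,
$$\epsilon^{-2}e^{c/\sqrt\alpha}\le n_f(\alpha,p,\epsilon)\le p\,\epsilon^{-2}e^{C/\sqrt\alpha}.$$
Algorithm 2 attains the upper bound for every $p$.

### 5.4 With Public Data

Public data removes the superpolynomial differences between links, provided there is enough of it.

**Theorem 11.** Under Assumption 1, some $\epsilon$-NLDP protocol with $m\ge1$ public points achieves
$$\mathbb E\,\mathrm{err}(\hat w)^2\le L\Big(\frac2{\sqrt m}+\frac{8\sqrt p}{\epsilon\sqrt n}\Big).$$
Conversely, fix an integer $k\ge1$ and $\lambda\in[0,1)$. There is $c>0$, depending only on $k$ and $\lambda$, such that every $\alpha$-accurate protocol in dimension $p\ge4$ satisfies the following.

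1. If $f(s)=\max\{s,\lambda s\}$ and $\alpha\le c/\sqrt p$, then $n\ge c\,p^k/\epsilon^2$ or $m\ge c/(p\alpha^2)$.
2. If $f(s)=\tanh(2\sqrt{p-1}\,s)$ and $\alpha\le c$, then $n\ge c\,p^k/\epsilon^2$ or $m\ge c/\alpha^2$.

Take $p=\lceil\alpha^{-\theta}\rceil$ in part 1, with $\theta$ small and $k$ large. Then polynomial private sample complexity requires $\Omega(\alpha^{-2+\theta})$ public points, and padding with zeros extends this to larger $p$. Part 2 is logistic regression with labels $\pm1$ and $R=4\sqrt{p-1}$. This is the scale of the Gaussian case of Wang et al. (2023). At that scale, public data is necessary for polynomial sample complexity once the covariate distribution is unrestricted.

## 6. Conclusion and Open Problems

For bi-Lipschitz links, rational approximation determines the cost of one-round local privacy up to polynomials, and hence determines when public unlabeled data is needed.

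Several questions remain. First, Theorem 8 evaluates $\Lambda_f$ at accuracies of order $\alpha$ and $\alpha^2$, so we do not obtain the constant in front of $\log^3(1/\alpha)$. Second, we have no characterization of all links with flat pieces. Third, our lower bounds use binary responses, and additive noise that is independent of $x$ may be easier. Finally, the dimension-free number of public points needed for leaky ReLU lies between $\alpha^{-2+o(1)}$ and $O(\alpha^{-4})$.

## Appendix A. Background and Auxiliary Lemmas

We use the following classical facts. Here $\mathsf T_D$ is the Chebyshev polynomial of degree $D$.

**(F1)** An $L$-Lipschitz function on an interval has a uniform $\eta$-approximation by a polynomial of degree $O(1+L/\eta)$ (Jackson). Degree $O(\log(1/\eta))$ suffices if the function is holomorphic near the interval (Bernstein). A polynomial $A$ of degree $D$ bounded by $1$ on an interval $I$ has $|A|_2\le C_I^{D+1}$. In particular, $1\le\Lambda_f(\eta)\le e^{O(1+L/\eta)}$.

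**(F2)** A polynomial of degree $D$ bounded by $1$ on $[-1,1]$ has absolute value at most $\mathsf T_D(1+u)\le e^{D\sqrt{2u}}$ at $1+u$, for $u\ge0$.

**(F3)** Let $D$ be even. A polynomial of degree at most $D$ that is nonnegative on $[-1,1]$ equals $\sigma_0+(1-s^2)\sigma_1$, where $\sigma_0,\sigma_1$ are sums of squares of degrees at most $D$ and $D-2$ (Markov–Lukács).

**(F4)** Let $d\ge3$, and let $P_j$ be the Gegenbauer polynomial of $S^{d-1}$ with $P_j(1)=1$. Let $\mathcal A_s\varphi(v)$ be the average of $\varphi$ over $\{z\in S^{d-1}:\langle v,z\rangle=s\}$.

- The operator $\mathcal A_s$ is a contraction of $L^2(S^{d-1})$ and multiplies spherical harmonics of degree $j$ by $P_j(s)$ (Funk–Hecke).
- For uniform $z$, $\mathbb EP_j(\langle v,z\rangle)^2$ is the reciprocal of the dimension of that space of harmonics. This dimension is at least $\binom{d+j-2}{j}$.
- $P_j(s)=\mathbb E(s+i\sqrt{1-s^2}\,U)^j$, where $U$ is a coordinate of a uniform point of $S^{d-2}$ (Laplace).

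**Lemma 12.** Let $\gamma\in(0,1)$, $\tau\in(0,1/e]$, $J=\lceil4\gamma^{-1}\log(1/\tau)\rceil$ and $d\ge J^2+1$. Then $|P_j|_1\le e$ for $j\le J$, and $|P_j(s)|\le3\tau$ for $j>J$ and $|s|\le1-\gamma$.

*Proof.* Laplace's formula gives $P_j(s)=\sum_l\binom j{2l}s^{j-2l}(s^2-1)^l\,\mathbb EU^{2l}$. Since $\mathbb EU^{2l}\le(2l-1)!!/(d-1)^l$,
$$|P_j|_1\le\sum_l\frac{j^{2l}}{(2l)!}\,2^l\,\frac{(2l-1)!!}{(d-1)^l}=e^{j^2/(d-1)}.$$
If $|s|\le1-\gamma$ and $U^2\le1/2$, then $|s+i\sqrt{1-s^2}U|^2=1-(1-s^2)(1-U^2)\le1-\gamma/2$. Also $\Pr[U^2>1/2]\le2e^{-(d-1)/4}\le2\tau$. Hence $|P_j(s)|\le e^{-j\gamma/4}+2\tau$. ∎

Let $\mu$ be a probability measure on $[-1,1]$, let $g:[-1,1]\to[-1,1]$, and let $v\in S^{d-1}$. Define the law $\mathcal P_v(\mu,g)$ of $(z,y)$ as follows. Draw $s\sim\mu$, draw $z\in S^{d-1}$ uniformly subject to $\langle v,z\rangle=s$, and draw $y\in\{\pm1\}$ with mean $g(s)$.

**Lemma 13.** Suppose that for all $j\ge0$,
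$$\Big|\int P_j\,(d\mu_+-d\mu_-)\Big|\le\tau,\qquad\Big|\int P_j\,(g_+d\mu_+-g_-d\mu_-)\Big|\le\tau.$$
Let $v$ be uniform, and choose $n$ randomizers, each $(\epsilon,\delta)$-LDP, independently of $v$. Then the total variation distance between the transcripts under $\mathcal P_v(\mu_+,g_+)$ and $\mathcal P_v(\mu_-,g_-)$ is at most $30\epsilon\tau\sqrt n+4n\delta$ on average over $v$.

*Proof.* Condition on the choice of randomizers. We first remove $\delta$ by a standard step (cf. Bun et al., 2018). For a randomizer $\mathcal R$, let $R_0$ be its output law on one fixed record. For any record $\xi$, discard the part of $\mathcal R(\xi)$ singular to $R_0$, clip its density to $[e^{-\epsilon},e^\epsilon]$, and renormalize. The mass removed and the mass added are each at most $\delta$, so the law moves by at most $2\delta$ in total variation. Over $n$ users and two hypotheses this costs $4n\delta$. The new densities $r(o\mid\xi)$ lie in $[e^{-2\epsilon},e^{2\epsilon}]$.

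Fix an output $o$ and write $r(o\mid z,y)-1=\varphi_0(z)+y\varphi_1(z)$. Then $|\varphi_0|,|\varphi_1|\le7\epsilon$. The two output densities at $o$ differ by
$$\int\mathcal A_s\varphi_0(v)\,(d\mu_+-d\mu_-)+\int\mathcal A_s\varphi_1(v)\,(g_+d\mu_+-g_-d\mu_-).$$
By (F4), each term applies to $\varphi_0$ or $\varphi_1$ an operator that is diagonal in spherical harmonics, with eigenvalues at most $\tau$ in absolute value. As a function of $v$, the difference therefore has $L^2$ norm at most $14\epsilon\tau$.

Integrating over $o\sim R_0$ bounds the average $\chi^2$ divergence of one message by $e^2(14\epsilon\tau)^2$. This also bounds its average KL divergence. Given $v$, the messages are independent, so their KL divergences add. Pinsker's and Jensen's inequalities finish the proof. ∎

The next lemma turns a protocol into a pair of polynomials.

**Lemma 14.** Let $\gamma\in(0,1/16]$, $\rho=1-\gamma$, $I=[-\rho,\rho]$ and $f_\pm(s)=f(\rho s\pm\gamma)$. Let $S\subseteq I$ be nonempty and compact, with $f_+-f_-\ge3\alpha$ on $S$. Let $\tau$ and $J$ be as in Lemma 12, and let $p\ge J^2+2$. Then either $n_f(\alpha,p,\epsilon)\ge10^{-6}/(\epsilon\tau)^2$, or there are polynomials $A,B$ with $|A|_1+|B|_1\le2/\tau$ and
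$$B(f_+-f_-)\ge1\ \text{ on }S,\qquad Bf_--\tfrac12\le A\le Bf_++\tfrac12\ \text{ on }I. \tag{4}$$

*Proof.* Consider all pairs $\mu_\pm=(\nu_0+\nu_\pm)/2$, where $\nu_0$ is a probability measure on $S$ and $\nu_\pm$ are probability measures on $I$. The vectors
$$\Big(\int s^j(d\mu_+-d\mu_-),\ \int s^j(f_+d\mu_+-f_-d\mu_-)\Big)_{0\le j\le J}$$
form a compact convex set.

*Case 1: the set meets $[-\tau,\tau]^{2J+2}$.* Take a corresponding pair and put $d=p-1$. By Lemma 12, the hypothesis of Lemma 13 holds with $6\tau$ in place of $\tau$. Set
$$x=(\sqrt\rho\,z,\sqrt\gamma),\qquad w_\pm=(\sqrt\rho\,v,\pm\sqrt\gamma).$$
These are unit vectors with $\langle w_\pm,x\rangle=\rho s\pm\gamma$. So $\mathcal P_v(\mu_\pm,f_\pm)$ satisfies (1) with $w^*=w_\pm$.

The two covariate laws share a component of mass $1/2$, on which the regression functions differ by at least $3\alpha$. An $\alpha$-accurate predictor has $L^2$ error at most $\sqrt2\alpha$ on this component. Since $2\sqrt2<3$, no predictor is accurate for both laws. Thus the transcripts of an $\alpha$-accurate protocol are at distance at least $1/3$ for every $v$. Lemma 13 gives $1/3\le180\epsilon\tau\sqrt n+0.04$, which implies the first alternative.

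*Case 2: the set misses the cube.* Separation gives polynomials $A,B$ with $|A|_1+|B|_1=1$ such that $h_\pm=Bf_\pm-A$ satisfy $\int h_+d\mu_+-\int h_-d\mu_-\ge\tau$ for every pair. Put
$$g=\min_S(h_+-h_-),\qquad u_+=\min_Ih_+,\qquad u_-=\max_Ih_-.$$
Taking point masses gives $g+u_+-u_-\ge2\tau$. Since $g\ge u_+-u_-$, we obtain $g\ge\tau$. We also have $u_+-u_-\ge-g$.

Add to $A$ the constant $(u_++u_-)/2$, which has absolute value at most $1$. Now $h_+\ge-g/2$ and $h_-\le g/2$ on $I$. Dividing $A$ and $B$ by $g$ gives (4). ∎

The last lemma is the weighted form of Newman's inequality.

**Lemma 15.** Let $U$ be holomorphic near the closed unit disc, with $|U|\le1$ on the disc. Let $0<u_0\le1/8$ and $z_0\in\{u_0,-u_0\}$, with $U(z_0)\ne0$. Then, for an absolute constant $C$,
$$\int_{u_0}^{1/2}\Big|\log\Big|\frac{U(u)}{U(-u)}\Big|\Big|\,\log\frac1u\,\frac{du}u\ \le\ C\log\frac1{|U(z_0)|}.$$

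*Proof.* Let $G(z,\zeta)=\log|1-\bar\zeta z|-\log|z-\zeta|\ge0$. Dividing out the Blaschke factors of the zeros $\zeta$ with $|\zeta|\le3/4$ gives
$$-\log|U|=H+\sum_\zeta G(\cdot,\zeta),$$
where $H$ is nonnegative and harmonic on $|z|<3/4$. It suffices to show, for each summand $\varphi$, that
$$\int_{u_0}^{1/2}|\varphi(u)-\varphi(-u)|\log\frac1u\,\frac{du}u\le C\varphi(z_0).$$

For $H$, Harnack's inequality and the interior gradient estimate give $|H(u)-H(-u)|\le Cu\,H(z_0)$ for $u\le1/2$. The claim follows because $\log(1/u)$ is integrable.

For a zero $\zeta$, let $\ell=\log(1/\max\{u_0,|\zeta|\})$. We have
$$|G(u,\zeta)-G(-u,\zeta)|\le\log\frac{u+|\zeta|}{|u-|\zeta||}+Cu.$$
If $\zeta=0$, the first term vanishes. Otherwise substitute $u=|\zeta|e^t$. The first term becomes $\log\coth(|t|/2)$, and $\log(1/u)\le\ell+|t|$ on the range of integration. Since $(1+|t|)\log\coth(|t|/2)$ is integrable on $\mathbb R$, the integral is at most $C(1+\ell)$. On the other hand,
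$$G(z_0,\zeta)\ge\log\frac1{u_0+|\zeta|}\ge\max\Big\{\log\frac87,\ \ell-\log2\Big\}\ge c(1+\ell).\qquad∎$$

## Appendix B. Proofs of LDP

*Proof of Lemma 4.* Put $t=\tanh(\epsilon/2)\ge\epsilon/3$. Given the public coins, each value of $\sigma$ has probability in $[(1-t)/2,(1+t)/2]$. The ratio of the endpoints is $e^\epsilon$, which proves privacy.

A standard Gaussian vector $g$ and a unit vector $u$ satisfy $\mathbb E[g\,\mathrm{sign}\langle g,u\rangle]=\sqrt{2/\pi}\,u$. Apply this once in dense mode, and to each factor in rank-one mode. In both cases
$$c_j\|x\|_2^j\,\mathbb E\big[G\,\mathrm{sign}\langle G,x^{\otimes j}\rangle\big]=x^{\otimes j},$$
which gives the mean. In both modes the entries of $G$ are uncorrelated with unit variance, so $\mathbb E\langle G,W\rangle^2=\|W\|^2$. Only one $\hat M_{l,j}$ is nonzero and $\sigma^2=1$. Hence the second moment equals $v/t^2$. ∎

Each of our protocols runs Algorithm 1 once per user, with parameters fixed in advance. All of them are therefore $\epsilon$-NLDP.

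## Appendix C. Proofs in Section 4

### C.1 Proof of Theorem 5

The report of user $i$ is independent of $w_i$. Applying Lemma 4 to each coordinate gives $\mathbb E[\hat V_i\mid w_i]=V(w_i)$ and
$$\mathbb E\big[\|\hat V_i\|_2^2\mid w_i\big]\le\frac{9p}{\epsilon^2}\sum_j\Big(\frac\pi2\Big)^{j+1}2^{j+2}(a_j^2+b_j^2)\le\frac{18\pi pN^2}{\epsilon^2}\le\Gamma^2.$$
Let $D_i=\mathbb E\|w_i-w^*\|_2^2$. Projection does not increase the distance to $w^*$, so
$$D_{i+1}\le D_i-2h_i\,\mathbb E\langle V(w_i),w_i-w^*\rangle+h_i^2\Gamma^2. \tag{5}$$
With $s=\langle w,x\rangle$ and $t=\langle w^*,x\rangle$, (1) and (2) give
$$\langle V(w),w-w^*\rangle\ge\tfrac12\mathbb E\big[(f(s)-f(t))(s-t)\big]-\zeta. \tag{6}$$

For part 1, the right side of (6) is at least $\mathrm{err}(w)^2/(2L)-\zeta$. Summing (5) and using $D_1\le1$ gives $\frac1n\sum_i\mathbb E\langle V(w_i),w_i-w^*\rangle\le\Gamma/\sqrt n$. The claim follows.

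For part 2, the right side of (6) is at least $\mu\|w-w^*\|_2^2$, where $\mu=\lambda\lambda_{\min}/2$. Then (5) gives $D_{i+1}\le(1-2/i)D_i+\Gamma^2/(\mu i)^2$. By induction, $D_{i+1}\le\Gamma^2/(\mu^2i)$. ∎

### C.2 Proof of Theorem 6

Up to an additive constant, $\Phi=\log Z$, where $Z(z)=\int e^{zy}\,d\pi_0(y)$ for a probability measure $\pi_0$ on $[0,1]$. Divide $x$ by $r_x$ and $w^*$ by $r_w$. The link becomes $f(s)=\Phi'(Rs)$, whose slope is at least $R\lambda_\Phi$. The eigenvalue bound becomes $\lambda_{\min}/r_x^2$.

Take $B(s)=e^RZ(Rs)$ and $A(s)=e^RZ'(Rs)$. Then $A=Bf$ and $B\ge1$ on $[-1,1]$, so (2) holds with $\zeta=0$. The $j$th Taylor coefficients of $Z$ and $Z'$ lie in $[0,1/j!]$, so $N\le2e^{3R}$. Apply part 2 of Theorem 5 and multiply by $r_w^2$. ∎

### C.3 Proof of Corollary 7

We use the convention $\|X\|_{\psi_2}=\sup_{k\ge1}k^{-1/2}(\mathbb E|X|^k)^{1/k}$. Every linear form $X$ in $x$ then satisfies $(\mathbb EX^4)^{1/2}\le4\kappa^2\mathbb EX^2$. By Hölder's inequality, $\mathbb E|X|\ge(\mathbb EX^2)^{1/2}/(4\kappa^2)$. Summing over the coordinates gives $r\ge p\sqrt{\lambda_{\min}(\Sigma)}/(4\kappa^2)$. Hence $\mathrm{tr}\,\Sigma\le16\kappa^4r^2\rho_2/p$.

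Put $r_x=32\kappa^4r\sqrt{\rho_2/p}$. Markov's inequality gives $\Pr[\|x\|_2>r_x]\le1/(64\kappa^4)$. By Cauchy–Schwarz, this event carries at most half of $\mathbb EX^2$ for every linear form $X$.

A user with $\|x\|_2>r_x$ replaces her record by $(0,\Phi'(0))$. The new record has the conditional mean required by Theorem 6, and its second moment matrix dominates $\Sigma/2$. Apply that theorem with $r_w=b\sqrt p$. Neither $R=32\kappa^4rb\sqrt{\rho_2}$ nor $p\,r_x^2$ depends on $p$. ∎

## Appendix D. Proofs in Section 5

### D.1 Proof of Theorem 8

**Part 1: Lower bound.** Apply Lemma 14 with
$$\gamma=2\alpha/\lambda,\qquad S=I,\qquad \tau=5L\gamma/\Lambda_f(4L\gamma).$$
We have $4\alpha\le f_+-f_-\le2L\gamma$ on $I$. The restrictions on $\gamma$ and $\tau$ hold for small $\alpha$. By (F1), $J=O(\alpha^{-2})$, so $p\ge C\alpha^{-4}$ suffices.

Suppose the second alternative holds. By (4), $B\ge1/(2L\gamma)$ on $I$, and therefore $f_--L\gamma\le A/B\le f_++L\gamma$. Thus $|A(s)/B(s)-f(\rho s)|\le2L\gamma$ on $I$.

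Set $\tilde A(u)=2L\gamma A(\rho u)$ and $\tilde B(u)=2L\gamma B(\rho u)$. On $[-1,1]$ we have $\tilde B\ge1$ and
$$|\tilde A/\tilde B-f|\le2L\gamma+L(1-\rho^2)\le4L\gamma.$$
But $|\tilde A|_1+|\tilde B|_1\le4L\gamma/\tau<\Lambda_f(4L\gamma)$, which contradicts Definition 3. So the first alternative holds, and it is the stated bound.

**Part 2: Accuracy of Algorithm 3.** We may assume $a\le1/4$. Let $\bar y(x)=\mathbb E[y\mid x]$ and
$$\Theta_x(s,t)=\big(\bar y(x)B(s)-A(s)\big)(t-s)^{2k-1}-\tfrac\lambda2B(s)(t-s)^{2k}.$$
Then $T(w,w')=\mathbb E\,\Theta_x(\langle w,x\rangle,\langle w',x\rangle)$. We claim that if $|\bar y(x)-f(s^\circ)|\le\eta$, then for all $s,t\in[-1,1]$,
$$\Theta_x(s^\circ,t)\le\tfrac\lambda4a^{2k},\qquad\Theta_x(s,s^\circ)\ge\tfrac\lambda4\big((s-s^\circ)^{2k}-a^{2k}\big). \tag{7}$$

Since $2\eta=\lambda a^2/4$ and $a^2|\Delta|^{2k-1}\le\Delta^{2k}+a^{4k}$, every real $\Delta$ satisfies
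$$\tfrac\lambda2\Delta^{2k}-2\eta|\Delta|^{2k-1}\ge\tfrac\lambda4\big(\Delta^{2k}-a^{4k}\big). \tag{8}$$
We also have $1\le B\le N\le a^{-2k}$ on $[-1,1]$.

For the first inequality in (7), note that $|\bar y(x)-A(s^\circ)/B(s^\circ)|\le2\eta$. So $-\Theta_x(s^\circ,t)/B(s^\circ)$ is at least the left side of (8), with $\Delta=t-s^\circ$. This gives $\Theta_x(s^\circ,t)\le\frac\lambda4Na^{4k}\le\frac\lambda4a^{2k}$.

For the second, put $\Delta=s^\circ-s$. The number $\bar y(x)-A(s)/B(s)$ is within $2\eta$ of $f(s^\circ)-f(s)$, and $(f(s^\circ)-f(s))\Delta^{2k-1}\ge\lambda\Delta^{2k}$. So $\Theta_x(s,s^\circ)/B(s)$ is again at least the left side of (8). This gives $\Theta_x(s,s^\circ)\ge\frac\lambda4(\Delta^{2k}-Na^{4k})$, and proves (7).

Let $w^\circ\in\mathcal W$ be within $\eta/L$ of $w^*$. Then (7) applies with $s^\circ=\langle w^\circ,x\rangle$. Suppose that $|\hat T-T|\le\tau:=\lambda a^{2k}/8$ on $\mathcal W^2$. By the definition of $\hat w$,
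$$\tfrac\lambda4\big(\mathbb E\langle\hat w-w^\circ,x\rangle^{2k}-a^{2k}\big)\le T(\hat w,w^\circ)\le\max_{w'\in\mathcal W}T(w^\circ,w')+2\tau\le\tfrac\lambda2a^{2k}. \tag{9}$$
Hence $\mathbb E\langle\hat w-w^\circ,x\rangle^2\le3a^2$, and $\mathrm{err}(\hat w)\le\sqrt3La+\eta\le\alpha$.

**Part 3: Sample size.** Expanding (3) gives tensors $w^{\otimes j}\otimes(w'-w)^{\otimes i}$ with $i\in\{2k-1,2k\}$, each of norm at most $2^i$. As $\lambda\le1$, the numbers $\max\|W_{l,j}\|$ sum to at most $4^kN$. By Lemma 4, one report estimates $T(w,w')$ without bias and with variance at most $15\cdot16^kN^2/\epsilon^2$.

We can take $|\mathcal W|\le(3L/\eta)^p$. The median-of-means bound and a union bound give accuracy $\tau$ on $\mathcal W^2$, with probability at least $2/3$, for
$$n=O\Big(\frac{16^kN^2\,p\log(3L/\eta)}{\epsilon^2\lambda^2a^{4k}}\Big).$$
Finally, $16^k\le a^{-2k}$, and $a^{-2k}\le N/a^2$ by the minimality of $k$. So $n=O(pN^5\epsilon^{-2}\alpha^{-6}\log(1/\alpha))$. ∎

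### D.2 Proof of Theorem 9

**Part 1: Analytic links.** By (F1), there is a polynomial $A$ with $|A-f|\le\eta$ and $|A|_2\le\eta^{-O(1)}$. Take $B=1$. This bounds $\Lambda_f$, and (2) holds with $\zeta=2\eta$. Apply part 1 of Theorem 5 with $\eta=\alpha^2/(24L)$, followed by Markov's inequality.

**Part 2: Upper bound on $\Lambda_f$.** By (F1), there are polynomials $q_1,\dots,q_\nu$ of degree $O(\log(1/\eta))$ with $|q_i-f|\le\eta/8$ on $[t_{i-1},t_i]$ and $|q_i|_2\le E=\eta^{-O(1)}$. On $[-1,1]$, each $q_i$ is bounded by $E$ and is $E$-Lipschitz. Choose an integer $K=O(\log(1/\eta))$ with $2^{-K}\le\eta/(16\nu E)$, and put
$$\Psi(u)=\prod_{j=0}^K(u+2^{-j})^{2K},\qquad H(u)=\frac{\Psi(u)}{\Psi(u)+\Psi(-u)}\in[0,1].$$

For $u\in[2^{-K},2]$, every ratio $|u-2^{-j}|/(u+2^{-j})$ is at most $1$, and one of them is at most $1/3$. So $\Psi(-u)\le9^{-K}\Psi(u)$. It follows that $|H(u)-\mathbf 1_{u>0}|\le9^{-K}$ for $2^{-K}\le|u|\le2$. Define
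$$r(s)=q_1(s)+\sum_{i=1}^{\nu-1}\big(q_{i+1}(s)-q_i(s)\big)H(s-t_i).$$

With the indicator in place of $H$, this function is within $\eta/8$ of $f$. Using $H$ changes the $i$th term by at most $2E\,9^{-K}$ if $|s-t_i|\ge2^{-K}$. Otherwise the change is at most $|q_{i+1}(s)-q_i(s)|\le\eta/4+2E\,2^{-K}$. For small $\eta$, the second case occurs for at most one $i$. Therefore $|r-f|\le\eta$.

Take
$$B(s)=\prod_{i=1}^{\nu-1}\frac{\Psi(s-t_i)+\Psi(t_i-s)}{\Psi(0)},\qquad A=rB.$$
Both are polynomials of degree $O(K^2)$. We have $B\ge1$ because $\Psi\ge0$ and $\Psi(|u|)\ge\Psi(0)$. Moreover, $\Psi(0)=2^{-K^2(K+1)}$ and $|\Psi(\pm(s-t_i))|_1\le3^{2K(K+1)}$. Hence $|A|_1+|B|_1\le e^{O(K^3)}$.

**Part 3: Lower bound on $\Lambda_f$.** Since $f$ is not analytic, there is a breakpoint $t\in(-1,1)$ whose left and right extensions $f_l,f_r$ are different holomorphic functions. Their difference vanishes at $t$ to some finite order $q\ge1$.

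Choose $\varrho>0$ so small that the disc $\{t+\varrho z:|z|\le1\}$ lies in the unit disc, lies in the domains of $f_l$ and $f_r$, and contains no other breakpoint. We may also assume that
$$|(f_r-f_l)(t+\varrho z)|\ge c_0|z|^q\quad\text{for }|z|\le1,$$
with $c_0>0$. Let $C_0\ge1$ bound $|f_l|$ and $|f_r|$ on this disc.

Let $A,B$ be admissible in Definition 3, and put $N=|A|_1+|B|_1$. The functions
$$U_r(z)=\frac{(A-Bf_r)(t+\varrho z)}{C_0N},\qquad U_l(z)=\frac{(A-Bf_l)(t+\varrho z)}{C_0N}$$
are bounded by $1$ on the unit disc. Let $u_0=(2\sqrt\eta/c_0)^{1/q}$, which is at most $1/8$ for small $\eta$.

For $u\in[u_0,1/2]$, put $b=B(t+\varrho u)/(C_0N)\ge1/(C_0N)$. At $t+\varrho u$ the ratio $A/B$ is within $\eta$ of $f_r$, while $|f_r-f_l|\ge2\sqrt\eta$. Thus $|U_r(u)|\le\eta b$ and $|U_l(u)|\ge\sqrt\eta\,b$. At $-u$ the same holds with $l$ and $r$ exchanged. Hence
$$\log\Big|\frac{U_l(u)}{U_l(-u)}\Big|+\log\Big|\frac{U_r(-u)}{U_r(u)}\Big|\ge\log\frac1\eta,\qquad |U_l(u_0)|,\ |U_r(-u_0)|\ge\frac{\sqrt\eta}{C_0N}.$$

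Integrate the first inequality against $\log(1/u)\,du/u$. Apply Lemma 15 to $U_l$ with $z_0=u_0$, and to $U_r$ with $z_0=-u_0$. This gives
$$\frac12\log\frac1\eta\,\Big(\log^2\frac1{u_0}-\log^22\Big)\le2C\log\frac{C_0N}{\sqrt\eta}.$$
Since $\log(1/u_0)=\frac1{2q}\log(1/\eta)-O(1)$, we get $\log N=\Omega(\log^3(1/\eta))$. Parts 2 and 3, together with Theorem 8, prove the second statement.

**Part 4: Running time.** Use the polynomials of Part 2 in Algorithm 3. Then $\log N=O(\log^3(1/\alpha))$, so $k=O(\log^2(1/\alpha))$. Choose an even $D=O(\log^2(1/\alpha))$ with $D\ge2k+\max\{\deg A,\deg B\}$.

We replace the net by the moment relaxation of Lasserre (2001). Let $\mathcal K$ be the set of linear functionals $\mathcal E$ on polynomials in $w$ of degree at most $D$ such that
$$\mathcal E[1]=1,\qquad \mathcal E[g^2]\ge0,\qquad \mathcal E[(1-\|w\|_2^2)g^2]\ge0$$
whenever the degrees permit. Evaluations at points of the unit ball belong to $\mathcal K$. By these constraints and Cauchy–Schwarz, each $\mathcal E\in\mathcal K$ maps every monomial into $[-1,1]$, and $\|\mathcal E[w]\|_2\le1$.

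For $\|x\|_2\le1$, the polynomial $1-\langle w,x\rangle^2$ is $1-\|w\|_2^2$ plus a sum of squares. By (F3), $\mathcal E$ therefore preserves every polynomial inequality in $\langle w,x\rangle$ of degree at most $D$ that is valid on $[-1,1]$. For fixed $x$ and $s^\circ=\langle w^*,x\rangle$, both inequalities in (7) are of this kind.

Run Algorithm 1 in dense mode with $q$ uniform on the pairs with $j\le D$. By Lemma 4 and Chebyshev's inequality, $\epsilon^{-2}(p/\alpha)^{O(\log^2(1/\alpha))}$ users suffice to estimate all entries of these tensors to within $\tau/(p^D4^kN)$, with probability at least $2/3$. The resulting polynomial $\hat T$ satisfies $|(\mathcal E\otimes\mathcal E')[\hat T-T]|\le\tau$ on $\mathcal K^2$.

The problem $\min_{\mathcal E\in\mathcal K}\max_{\mathcal E'\in\mathcal K}(\mathcal E\otimes\mathcal E')[\hat T]$ is a bilinear game over bounded spectrahedra of size $(2p)^{O(D)}$. Semidefinite programming finds a $\tau$-approximate minimizer $\mathcal E_0$ in the stated time. Arguing as in (9), with evaluation at $w^*$ in place of $w^\circ$ and $3\tau$ in place of $2\tau$, gives
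$$\mathbb E_x\,\mathcal E_0\big[\langle w-w^*,x\rangle^{2k}\big]\le4a^{2k}.$$

Return $\hat w=\mathcal E_0[w]$. The function $(s-s^\circ)^{2k}$ lies above its tangent at $s=\langle\hat w,x\rangle$, and $\mathcal E_0$ preserves this inequality too. Hence $\mathbb E\langle\hat w-w^*,x\rangle^{2k}\le4a^{2k}$, and $\mathrm{err}(\hat w)\le2La\le\alpha$. ∎

### D.3 Proof of Theorem 10

**Part 1: Upper bound.** Let $k=\lceil3/\sqrt\alpha\rceil$, $\theta=2/k^2$ and
$$Q(s)=\frac{\mathsf T_k(1+s)-1}{k^2s}.$$
This polynomial has nonnegative coefficients and $Q(0)=1$. So $Q\ge1$ on $[0,1]$, and $|Q|_2=Q(2)\le6^k$. On $[-1,0]$ we have $0\le Q\le1$ and $|s|Q(s)\le\theta$, because $|\mathsf T_k|\le1$ and $|\mathsf T_k'|\le k^2$ on $[-1,1]$. Put
$$B(s)=Q(s)^2+Q(-s)^2\ge1,\qquad A(s)=sQ(s)^2+\theta Q(s),\qquad \psi=A-Bf.$$

For $s<0$ we have $\psi(s)=Q(s)(\theta-|s|Q(s))$. For $s\ge0$ we have $\psi(s)=\theta Q(s)-sQ(-s)^2$. In both cases $0\le \psi\le\theta Q\le\theta\sqrt B$. For $s<0$ we also have $|s|\psi(s)\le\theta^2$.

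Let $F=|f(s)-f(t)|\le|s-t|$. The left side of (2) equals $B(s)F|s-t|+\psi(s)(s-t)$. If $t\le s$, the second term is nonnegative. If $t>s$, then $t-s\le F+\max\{-s,0\}$, so
$$\psi(s)(t-s)\le\theta\sqrt{B(s)}\,F+\theta^2\le\tfrac12B(s)F|s-t|+\tfrac32\theta^2.$$
Thus (2) holds with $\zeta=6/k^4\le\alpha^2/12$ and $N=e^{O(k)}$. By Theorem 5, $n=p\epsilon^{-2}e^{O(k)}$ gives $\mathbb E\,\mathrm{err}^2\le\alpha^2/3$. Markov's inequality finishes this part.

**Part 2: Lower bound.** Apply Lemma 14 with $\gamma=2\alpha$, $S=\{s_0\}$, $s_0=4\gamma/\rho$ and $\tau=e^{-c/\sqrt\alpha}$. Here $J=O(\alpha^{-3/2})$, $f_+(s_0)=5\gamma$ and $f_-(s_0)=3\gamma$.

Suppose the second alternative holds. Then $B(s_0)\ge1/(2\gamma)$, so $A(s_0)\ge1$. On $I_0=[-1/2,-\gamma/\rho]$ both $f_\pm$ vanish, so $|A|\le1/2$ there.

Truncate $A$ at degree $D=\lceil\log_2(16/\tau)\rceil$. This changes it by at most $1/8$ on $[-1/2,1/2]$. The truncation is thus at most $5/8$ in absolute value on $I_0$, and at least $7/8$ at $s_0$. The interval $I_0$ has length at least $1/4$, and $s_0$ is within $10\gamma$ of it. By (F2), $7/5\le e^{D\sqrt{160\gamma}}$. This fails when $c$ and $\alpha$ are small enough. So the first alternative holds. ∎

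### D.4 Proof of Theorem 11

**Part 1: Upper bound.** Run Algorithm 1 with $q_{1,1}=1$. Average the reports and project the result onto the unit ball to get $\hat\mu$. By Lemma 4, $\mathbb E\|\hat\mu-\mathbb E[yx]\|_2\le4\sqrt p/(\epsilon\sqrt n)$.

Starting from $0$, run projected stochastic gradient descent on the public points, with directions $f(\langle w_i,x_i\rangle)x_i-\hat\mu$ and step size $1/(2\sqrt m)$. These directions have norm at most $2$. As in (5),
$$\frac1m\sum_i\mathbb E\big\langle\mathbb E_x[f(\langle w_i,x\rangle)x]-\hat\mu,\ w_i-w^*\big\rangle\le\frac2{\sqrt m}.$$
Replacing $\hat\mu$ by $\mathbb E[yx]$ costs at most $8\sqrt p/(\epsilon\sqrt n)$. After the replacement, the $i$th inner product is at least $\mathrm{err}(w_i)^2/L$. Return a uniformly random iterate.

**Part 2: Lower bounds.** Put $d=p-1$. In both cases $f(s)=aF(2\sqrt d\,s)$. In the first, $F(u)=\max\{u,\lambda u\}$ and $a=1/(2\sqrt d)$. In the second, $F=\tanh$ and $a=1$.

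Let $\omega$ be the law of $u=\sqrt d\langle v,z\rangle$ for uniform $z\in S^{d-1}$. Uniformly in $d$, each moment of $\omega$ is bounded and its density on $[-1,1]$ is bounded below. The slope of $F$ on $[0,2]$ is also bounded below. So there is $c_0>0$ with
$$\|F(\cdot+\beta)-F\|_{L^2(\omega)}\ge c_0\beta\quad\text{for }0<\beta\le1.$$
Take $\beta=3\alpha/(c_0a)$. By the hypothesis on $\alpha$, we can make $\beta$ smaller than any given constant.

Since $F$ is not a rational function on $[-1,1]$, the functions $u^j$ and $u^jF(u)$, for $0\le j\le k$, are linearly independent there. Their Gram matrix under $\omega$ restricted to $[-1,1]$ is therefore bounded below, uniformly in $d$. Hence some linear combination $g$ of them, set to zero outside $[-1,1]$, satisfies
$$\int u^jg\,d\omega=0,\qquad\int u^jFg\,d\omega=\int u^j\big(F(u+\beta)-F(u)\big)\,d\omega\qquad(0\le j\le k). \tag{10}$$
The right sides are $O(\beta)$, so $\|g\|_\infty\le C\beta\le1/2$.

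Let $x=(z,1)/\sqrt2$. Consider two instances of (1) with labels $\pm1$:

- $z$ is uniform and $w^*=(v,\beta/\sqrt d)/\sqrt2$, so the conditional mean is $aF(u+\beta)$;
- $z$ has density $1+g(u)$ relative to the uniform law and $w^*=(v,0)/\sqrt2$, so the conditional mean is $aF(u)$.

Under the uniform law, the regression functions are at $L^2$ distance at least $3\alpha>(1+\sqrt2)\alpha$. Since $1+g\ge1/2$, no predictor is $\alpha$-accurate for both instances.

By (10), the integrals in Lemma 13 vanish for $j\le k$. For $j>k$, each is the integral of $P_j$ against a function bounded by $2$, under the uniform law. By Cauchy–Schwarz and (F4), it is at most $2\binom{d+k-2}{k}^{-1/2}\le C'd^{-k/2}$.

By Pinsker's inequality, the public samples of the two instances are within total variation distance $C\beta\sqrt m$. Suppose this is at most $0.04$. At that cost we may draw the public sample from the uniform law in both instances. It is then independent of $v$, and Lemma 13 applies conditionally on it. We obtain
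$$\tfrac13\le0.04+0.04+30\,C'\epsilon\,d^{-k/2}\sqrt n.$$
So either $n\ge c\,p^k/\epsilon^2$ or $m\ge(0.04/(C\beta))^2=\Omega(a^2/\alpha^2)$. Substituting the two values of $a$ proves both claims. ∎
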